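# Fair Learning Is Nearly as Fast as Fair Verification in Gaussian Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is fair, in the Rawlsian sense of Joseph, Kearns, Morgenstern, Neel and Roth, if with probability $1-\delta$ it never favors a less qualified individual over a more qualified one. Even an algorithm that is told the true parameters pays for this requirement, since it must verify them before acting on them. We show that learning the parameters is nearly as fast as verifying them.

Our setting is the linear contextual bandit with $T$ rounds, i.i.d. pools of $k$ individuals, quality gaps at most 1, standard Gaussian noise, and $\delta\le(20kT)^{-4}$. Let $\Lambda$ be the largest statistical leverage of an individual. For $n\ge\Lambda$, we give a fair algorithm that on every instance decides as well after $n\cdot\mathrm{polylog}(kT/\delta)$ rounds as any fair algorithm does after $n$, up to $2/T$ per round. The slowdown does not depend on the dimension, the gaps or the distribution. Given a budget $B\ge\Lambda$, a second algorithm attains regret $B\cdot\mathrm{polylog}(kT/\delta)$, measured uniformly over pools, whenever any fair algorithm attains $B$. An explicit matrix recursion describes both optima. The regret result fails without the budget, and it fails for regret averaged over pools.

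## 1 Introduction

A lender that learns from repayments decides whom to fund while its model is still uncertain. Joseph et al. [10], drawing on Rawls' fair equality of opportunity [16], ask that such a lender never give a worse applicant a better chance than a stronger one. Their central question is how much this slows the approach to optimal decisions. For $k$ groups with $d_0$ features each, their algorithm RidgeFair has regret $\tilde O(d_0\sqrt{k^3T})$.

Most existing answers concern the hardest instance in a class. The companion paper [12] proves an $\Omega(k^3)$ lower bound and relates fairness to KWIK learning. A later paper [11] treats a shared parameter, and gives gap-dependent bounds for infinite choice sets. Zhang and Wang [20] obtain the minimax rate $\Theta(\log^2T)$ under margin and diversity assumptions. These results do not say how fast a lender can fairly learn on its own population.

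We compare an algorithm, on each instance, with the best fair algorithm designed for that instance. This competitor knows the true parameters and the applicant distribution. Its only obligation is to remain fair if that knowledge is wrong. Under the assumptions of Section 2, we prove the following.

- **Speed (Theorem 1).** For $n\ge\Lambda$, one algorithm matches every competitor's decisions at round $n$, on every pool of applicants, after a polylogarithmically longer training period.
- **Regret (Theorem 2).** Given a budget $B\ge\Lambda$, one algorithm meets it up to polylogarithmic factors whenever some competitor meets it. Regret is measured uniformly over pools, so rare pools cannot be made to bear the cost of exploration. For a fixed pool this is ordinary regret.
- **Limits (Theorem 5).** Withholding the budget, or averaging regret over pools, makes a polynomial loss unavoidable.

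The threshold $\Lambda$ is at most $12kd_0$ when features are uniform on $[0,1]^{d_0}$. Our logarithmic factors are large, and we do not claim that the algorithms are practical.

The first idea is that fairness leaves little choice about how to explore. The $m$-th best applicant can be chosen with probability at most $1/m$, and these numbers sum to about $\ln k$. A single rule can therefore keep pace with all fair algorithms, provided it can certify every ranking that they can.

That proviso is the main difficulty. Each new certificate changes whom we may sample, which changes what can be certified next. The standard confidence intervals for such adaptive data [2] are wider than fixed-design intervals by about the square root of the dimension, and this loss is unavoidable for general adaptive designs [13, 8]. Our main technical result (Theorem 4) removes it for our fully sequential rule. We repeatedly recompute which observations to keep, until the answer no longer depends on the noise that caused us to collect them.

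The benchmark is instance optimality in the sense of Fagin et al. [5]. Fiez et al. [6] nearly attain a similar benchmark for best-arm identification. There the learner may sample any arm, and separating the data into stages, as in Auer [4], suffices. For regret without fairness, instance optimality is an asymptotic notion [7, 14], and finite-time versions pay extra to learn how to explore [19].

We borrow several tools: sampling by inverse rank [1], sampling by inverse gap [3], and splitting a Gaussian observation into independent copies [15]. Rounding at a random threshold so that randomness can be reused is due to Saks and Zhou [17], and also underlies replicable learning [9]. Our estimates are too noisy to round directly. The new ingredient is a contraction (Lemma 4) that makes rounding possible.

## 2 Definitions: Fairness and Instance Optimality

Let $k,T\ge2$ and $\delta\le1/2$, and write $\ell=\lceil\log_2(kT/\delta)\rceil\ge3$. A *pool* $X=(x_1,\dots,x_k)$ consists of $k$ distinct vectors in $\mathbb R^d$. Individual $i$ has quality $\beta\cdot x_i$, where $\beta$ is unknown. In round $t\le T$ the algorithm sees a pool $X_t$ and chooses one individual. It observes that individual's quality plus independent noise $\xi_t\sim N(0,1)$. The model of [10] is the case $d=kd_0$ in which each group occupies its own block of coordinates.

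The history consists of the pools, choices, rewards and coin tosses of earlier rounds. Let $\pi_t(X)$ be the distribution that the algorithm would use, given the history, if $X$ arrived in round $t$. Its regret on that pool is
$$r_t(X)=\max_i\beta\cdot x_i-\sum_i\pi_{t,i}(X)\,\beta\cdot x_i .$$

**Definition 1 (Fairness [10, 12]).** An algorithm is *$\delta$-fair* if for every $\beta\in\mathbb R^d$ and every fixed sequence of pools, with probability at least $1-\delta$, for all $t,i,j$,
$$\beta\cdot x_{t,i}>\beta\cdot x_{t,j}\quad\Longrightarrow\quad\pi_{t,i}(X_t)\ge\pi_{t,j}(X_t).$$

Performance is measured on an *instance* $(\beta,\mathcal D)$, in which pools are drawn independently from a distribution $\mathcal D$ on a set $\mathcal X$. We assume that qualities within each pool of $\mathcal X$ differ by at most 1, and that $\Sigma=\mathbb E\,\frac1k\sum_ix_ix_i^\top$ is invertible. Define
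$$\Lambda=\sup_{X\in\mathcal X}\max_i\;x_i^\top\Sigma^{-1}x_i ,$$
which we assume is finite. Always $\Lambda\ge d$, and $\Lambda\le k$ if $\mathcal X$ is a single pool. Our algorithms are not given $\beta$ or $\mathcal D$.

**Definition 2 (Uniform regret).** An algorithm has *uniform regret at most $B$* on an instance if there are nonnegative $b_1,\dots,b_T$, each determined by the history before its round, such that $\sum_tb_t\le B$ and
$$\mathbb P\,[r_t(X)>b_t]\le\delta\qquad\text{for all }t\le T,\ X\in\mathcal X.$$
We write OPT for the infimum of such $B$ over all $\delta$-fair algorithms.

Uniform regret at most $B$ implies expected regret $\mathbb E\sum_tr_t(X_t)\le B+\delta T$. Conversely, if there is a single pool and $\sum_tr_t\le B$ with probability $1-\delta$, then the uniform regret is at most $B$: take $b_t=\min(r_t,B-\sum_{s<t}b_s)$.

A *cut* of a pool is a nonempty set $S\subseteq[k]$ whose members are all strictly better than all nonmembers. Its *cost* $c(S)$ is the regret of choosing uniformly from $S$. The cuts of a pool are nested, and cost increases with size.

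## 3 Provably Fair and Nearly Instance-Optimal Algorithms

We begin with the quantity that governs both our upper and lower bounds. Fix an instance and an exploration allowance $b>0$. For a positive definite matrix $V$, call a nonempty set $S$ *$V$-clear* if
$$\beta\cdot(x_i-x_j)\ge\|x_i-x_j\|_{V^{-1}}\qquad\text{for all }i\in S,\ j\notin S.$$
Clear sets are cuts, and $[k]$ is always clear. Let $S_i$ be the smallest $V$-clear set containing $i$. With the convention $b/0=\infty$, put
$$\omega_i(X,V)=\frac1{|S_i|}\min\Big(1,\frac b{c(S_i)}\Big),\qquad M(V)=\mathbb E\sum_i\omega_i(X,V)\,x_ix_i^\top .$$
The map $M$ is nondecreasing in the semidefinite order. Define
$$V_0=\Lambda\Sigma,\qquad V_{s+1}=V_s+M(V_s),\tag{1}$$
and let $\rho_{n,b}(X)$ be the cost of the smallest $V_{2n}$-clear set of $X$.

We will show that no fair algorithm with average allowance $b$ gathers information much faster than (1), and that ours keep up with it.

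### 3.1 HarmonicFair

Both algorithms use the parameters
$$J=\lceil\log_2T\rceil,\quad L=7\ell,\quad R=2+J(L+1),\quad\gamma=8\sqrt{R\ell},\quad\eta=2^{-10\ell},$$
$$a_j=3+3j(L+1),\qquad\kappa=\gamma a_J,\qquad K=\lceil22\ell\kappa^2\rceil=O(\ell^8).$$

**Replicas.** After observing a reward $y$, draw independent $\zeta_1,\dots,\zeta_R\sim N(0,R)$ with average $\bar\zeta$, and form the *replicas* $y+\zeta_r-\bar\zeta$. Their noise terms are jointly Gaussian with covariance $R\cdot\mathrm{Id}$, so they are independent. If $\tilde\xi$ is the noise of one replica across rounds, then for every fixed vector $\alpha$,
$$\mathbb P\big[\,|\alpha\cdot\tilde\xi|>\gamma\|\alpha\|/2\,\big]\le2e^{-8\ell}\le\eta.\tag{2}$$

**Estimates.** Let $A$ be a set of rounds with feature vectors $z_s$, and let $v=x_i-x_j$ with $i\ne j$. Let $\alpha_v(A)$ be the least-norm vector supported on $A$ with $\sum_s\alpha_sz_s=v$. The least squares estimate $\hat g_v(A)$ is the inner product of $\alpha_v(A)$ with a designated replica of the rewards. Its *width* is $w_v(A)=\gamma\|\alpha_v(A)\|$. If no such vector exists, the estimate is 0 and the width is infinite.

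Widths are nonincreasing in $A$. When the design matrix $W=\sum_{s\in A}z_sz_s^\top$ is invertible, $w_v(A)=\gamma\|v\|_{W^{-1}}$.

**Certificates.** A *table* $g$ assigns a number to each difference $v$, with $g_{-v}=-g_v$. The true table is $g^*_v=\beta\cdot v$. For $a>0$, a nonempty set $S$ *passes* $(g,a,A)$ if
$$g_v\ge a\,w_v(A)\qquad\text{for all }v=x_i-x_j\text{ with }i\in S,\ j\notin S.$$
The passing sets are nested and include $[k]$. A set is *certified by $A$* if it passes $(\hat g(A),2,A)$.

Estimates are *accurate* on a pool if $|\hat g_v-g^*_v|\le w_v$ for all its differences. In that case:

- every certified set is a cut, and $\frac12\hat g_v\le g_v^*\le\frac32\hat g_v$ across it;
- every set that passes $(g^*,3,A)$ is certified.

**Epochs.** An *epoch* with parameters $(n,b)$ lasts $3Kn$ rounds, or until the horizon. It starts with no data and ends by reporting final estimates.

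For a pool $X$, the *default set* $S_0$ is the smallest set certified by the final estimates $\hat g$ of the last completed epoch. If there is no such epoch, $S_0=[k]$. The *price* of a set $S$ is
$$p(S)=\frac1{|S||S_0|}\sum_{i\in S_0,\;j\in S\setminus S_0}\hat g_{x_i-x_j}.$$
For a cut $S\supseteq S_0$, the same expression with $g^*$ equals $c(S)-c(S_0)$. For $S\subseteq S_0$ it is zero. So if these estimates are accurate, every cut satisfies
$$p(S)\le2c(S),\qquad c(S)\le c(S_0)+\tfrac32p(S).\tag{3}$$

```
procedure Round(X, A)
  Draw H uniformly from {2, 4, ..., 2^⌈log₂ k⌉}, and U uniformly from [0,1]
  Draw a shortlist P, including each individual independently w.p. 1/H
  Call S eligible if |S| ≤ H, U·p(S) ≤ b and |S ∩ P| = 1
  if some set certified by A is eligible then
      Choose its member in P                      ▷ the round "fires"
  else
      Choose uniformly from S₀
```
Figure 1: One round of an epoch. Here $A$ is a subset of the epoch's earlier fired rounds, maintained by the procedure Run of Section 5.1.

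**HarmonicFair$(n)$** runs one epoch with parameters $(n,1)$, and afterwards always chooses uniformly from $S_0$.

**Theorem 1.** *HarmonicFair$(n)$ is $\delta$-fair. Suppose $\delta\le(20kT)^{-4}$. Take any instance with $\Lambda\le n$, and any $\delta$-fair algorithm $\mathcal B$, which may depend on the instance. For every $X\in\mathcal X$ and every round $3Kn<t\le T$, HarmonicFair$(n)$ satisfies*
$$\mathbb E\,r_t(X)\;\le\;\rho_{n,1}(X)+\frac1T\;\le\;\min_{s\le n}\mathbb E\,r^{\mathcal B}_s(X)+\frac2T .$$

*Proof Sketch:* A change of measure shows that $\mathcal B$ can favor only clear sets. It therefore samples individual $i$ with probability at most $\omega_i$, and its information is bounded by (1). The shortlist samples $i$ with probability $\Omega(\omega_i/\ell)$, so $K$ of our rounds reproduce one step of (1). The full proof is given with that of Theorem 2.

### 3.2 BudgetFair

**BudgetFair$(B)$**, for $B\ge1$, runs successive epochs with parameters $(n,B/n)$ for $n=1,2,4,\dots$. There are at most $\ell$ epochs, and each has $n\le T$.

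Call $B$ *feasible* for an instance if $B\ge\Lambda$ and
$$\rho_{n,B/n}(X)\le B/n\qquad\text{for all }n\le T,\ X\in\mathcal X.$$

**Theorem 2.** *BudgetFair$(B)$ is $\delta$-fair. Suppose $\delta\le(20kT)^{-4}$, and let $C=12\ell^2K=O(\ell^{10})$. On every instance:*

*(a) If $B\ge\Lambda$ and some $\delta$-fair algorithm has uniform regret at most $B$, then $B$ is feasible.*

*(b) If $B$ is feasible, then BudgetFair$(B)$ has uniform regret at most $CB$.*

*In particular, the infimum $B^*$ of the feasible budgets satisfies $B^*\le\max(\mathrm{OPT},\Lambda)$ and $\mathrm{OPT}\le CB^*$.*

*Remark.* For any family of instances with $\Lambda\le\Lambda_0$, the minimax fair uniform regret therefore lies between $\sup\mathrm{OPT}$ and $C(\sup\mathrm{OPT}+\Lambda_0)$. Learning the whole family is hardly more costly than verifying its hardest member.

The proofs use four results. The first is the lower bound, proved in Section 5.3.

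**Theorem 3.** *Let $\delta\le(20kT)^{-4}$, $n\le T$ and $b>0$. Suppose a $\delta$-fair algorithm admits bounds $b_t$ as in Definition 2, with $\sum_{t\le n}b_t\le nb$. Then for each $X\in\mathcal X$, with probability at least $1-1/T$,*
$$\rho_{n,b}(X)\le r_t(X)\le b_t\qquad\text{for all }t\le n.$$

For the second, let $z_t$ be the feature vector of a best member of the shortlist in round $t$, or 0 if the shortlist is empty. Take an interval $I$ of rounds and a set $A$ of earlier rounds. Define $F_{I,A}(g,a)$ by starting from $A$ and scanning $I$ in order. Round $t$ is added, with feature vector $z_t$, if one of its eligible sets passes $(g,a,A')$, where $A'$ is the set built so far.

The *oracle set* of an epoch $I$ is $F_{I,\emptyset}(g^*,a_J)$. The next theorem is proved in Section 5.2.

**Theorem 4.** *Fix $\beta$, all pools, the earlier epochs, and the coins $(H,U,P)$ of every round of the current epoch. With probability at least $1-2^{-4\ell}$ the epoch succeeds, meaning that:*

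- *the estimates computed from $A$ in each round are accurate on that round's pool;*
- *the final set $A$ contains the oracle set.*

*For any fixed pool, the probability that the epoch succeeds but its final estimates are inaccurate on that pool is at most $k^2\eta$.*

The third result, proved in Section 5.4, compares the oracle set with (1).

**Lemma 1.** *Let pools be drawn from $\mathcal D$, and consider a completed epoch with $\min(n,nb)\ge\Lambda$. Outside an event of probability $\delta/2$, the following holds. If (3) holds in all rounds of the epoch, then the design matrix of the oracle set is at least $\kappa^2V_{2n}$.*

The fourth concerns a single round.

**Lemma 2.** *Suppose that in Round$(X,A)$ both the current estimates and those of the previous epoch are accurate on $X$. Then the round is fair, and if it fires it chooses the best member of $P$. If also $X\in\mathcal X$ and $b\ge1/T$, its regret is at most $2c(S_0)+2\ell b$.*

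*Proof.* A cut that meets $P$ in one individual meets it in its best member.

Condition on $H$ and $U$, and consider the certified sets with $|S|\le H$ and $Up(S)\le b$. Let $m_i$ be the size of the smallest of them containing $i$, or $\infty$ if there is none. The round fires and chooses $i$ with probability
$$H^{-1}(1-1/H)^{m_i-1}.$$
If $i$ is at least as good as $j$, then $m_i\le m_j$. The remaining probability is spread uniformly over the cut $S_0$. This proves fairness.

If the family of sets above is nonempty, let $S$ be its largest member. Firing chooses only members of $S$, each with probability at most $1/|S|$, so it contributes at most $c(S)$ to the regret. By (3), the regret is at most
$$2c(S_0)+\mathbb E\min\Big(1,\frac{3b}{2U}\Big)\le2c(S_0)+\tfrac32b(1+\ln T)\le2c(S_0)+2\ell b.\qquad\square$$

*Proof of Theorems 1 and 2.* Fix $\beta$ and a sequence of pools. Let $\mathcal G$ be the event that every epoch succeeds and that, in every round, the last completed epoch's final estimates are accurate on the current pool. By Theorem 4,
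$$\mathbb P[\mathcal G^c]\le\ell2^{-4\ell}+Tk^2\eta\le\delta/2.$$
On $\mathcal G$ every round is fair, by Lemma 2 or because $S_0$ is a cut. So both algorithms are $\delta$-fair.

Now fix $t$ and $X\in\mathcal X$. Apply this bound to i.i.d. pools with $X$ substituted in round $t$. Suppose the last completed epoch has $\min(n,nb)\ge\Lambda$. By Lemma 1, with probability at least $1-\delta$, the event $\mathcal G$ holds and that epoch's final set $A$ has design matrix at least $\kappa^2V_{2n}$. Then
$$3w_v(A)\le a_Jw_v(A)\le\|v\|_{V_{2n}^{-1}}.$$
So every $V_{2n}$-clear set of $X$ is certified, and
$$c(S_0)\le\rho_{n,b}(X).\tag{4}$$

The first inequality of Theorem 1 follows from (4) and $\delta\le1/T$. The second follows from Theorem 3 with $b=b_t=1$.

For Theorem 2(a), apply Theorem 3 with $b=B/n$. With positive probability $n\rho_{n,b}(X)\le\sum_{t\le n}b_t\le B$, and the two ends of this inequality are deterministic.

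For (b), let $t$ lie in the epoch with parameter $n$. If $n\le2B$, then $c(S_0)\le1\le2B/n$. Otherwise the previous epoch has parameters $(n/2,2B/n)$ with $n/2>B\ge\Lambda$, and (4) and feasibility again give $c(S_0)\le2B/n$. In both cases Lemma 2 shows that, with probability at least $1-\delta$,
$$r_t(X)\le(4+2\ell)B/n\le4\ell B/n=:b_t.$$
These bounds sum to at most $12\ell KB$ in each of at most $\ell$ epochs. $\square$

## 4 Limits on Instance Optimality

Theorem 2 takes a budget as input and measures regret uniformly over pools. Neither feature can be dropped, even for two independent groups in the model of [10]. The construction adapts the informative-arm example of [14].

Let $T\ge4$, $\varepsilon=T^{-1/2}$ and $0<\theta\le1/10$. The first applicant is uniform on $\{e_j,\varepsilon e_j:1\le j\le m\}$, and the second is independently uniform on $\{-e_0,\varepsilon e_0\}$. Thus $\Lambda\le4m$. Let $\beta^0$ have all coordinates equal to $-1/2$, and let $\beta^j=\beta^0+\theta e_j$ for $j\ge1$.

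**Theorem 5.** *Let $\delta\le1/4$.*

*(a) Some $\delta$-fair algorithm has expected regret $O(m\ell)$ on $\beta^0$. For each $j\ge1$, some $\delta$-fair algorithm has expected regret $O(m\ell+\ell/\theta^2)$ on $\beta^j$. For $m=1$ these bounds also hold for uniform regret.*

*(b) Every $\delta$-fair algorithm has expected regret at least $m/(400\theta^2)$ on $\beta^0$, or at least $\theta\sqrt T/(16m)$ on some $\beta^j$.*

*Proof.* (a) Collect data by choosing uniformly for $O(m\ell)$ rounds. Afterwards, favor an applicant only when a fixed-design interval from the collected data, at error level $\delta/T$, justifies it. With high probability this resolves every pool except those of the form $(\varepsilon e_i,\varepsilon e_0)$. Under $\beta^0$ these pools are ties.

The algorithm for $\beta^j$ also keeps choosing uniformly, and collecting data, on the pool $(e_j,-e_0)$ for another $O(m\ell/\theta^2)$ rounds. During this time only pools involving coordinate $j$ cause regret, and they have probability $1/m$. It obtains $\Omega(\ell/\theta^2)$ observations of each of the coordinates $j$ and $0$, which resolves $(\varepsilon e_j,\varepsilon e_0)$.

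With large enough constants, Chernoff and Gaussian tail bounds make these conclusions fail with probability at most $2^{-\ell}$. Data collection never depends on rewards, so the intervals are valid and both algorithms are fair. For $m=1$, take $b_t=1$ during collection and $b_t=0$ afterwards.

(b) Under $\beta^0$, each choice of a vector $e_j$ costs at least $1/4$. If the regret is below $m/(400\theta^2)$, then some $e_j$ is chosen at most $1/(100\theta^2)$ times in expectation. The KL divergence from the law of the history under $\beta^0$ to its law under $\beta^0\pm\theta e_j$ is then at most
$$\frac{\theta^2}2\Big(\frac1{100\theta^2}+\varepsilon^2T\Big)\le\frac1{100}.$$
By Pinsker's inequality, the two perturbed laws are within total variation $0.15$ of each other.

Consider the pool $(\varepsilon e_j,\varepsilon e_0)$ in any round. Under $\beta^0-\theta e_j$, the algorithm favors its first member with probability at most $\delta$. Under $\beta^j$ it therefore does so with probability at most $1/2$, and otherwise it loses at least $\varepsilon\theta/2$. This pool has probability $1/(4m)$. Summing over rounds proves the claim. $\square$

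Take $m=1$, $\theta=T^{-1/10}$ and $\delta\le1/T$, with $T$ large. On one of the two instances, any single fair algorithm has uniform regret exceeding $\mathrm{OPT}+\Lambda$ by a factor $\Omega(T^{1/5}/\ell)$. So the budget is needed.

Next take $\theta=m^{-1/2}$ and $T=m^7$, with $m$ large. Each instance separately admits expected regret $O(m\ell)$, yet every fair algorithm suffers $\Omega(m^2)$ on one of them. So for averaged regret a factor nearly linear in the dimension is lost, even when the budget is known.

We do not know whether Theorems 1 and 2 extend to constant $\delta$ or to non-Gaussian noise.

## 5 Supplement

### 5.1 Complete Description of an Epoch

Assign one replica to level 0, $L+1$ replicas to each level $j=1,\dots,J$, and one replica to the final estimates. Pad the epoch to an interval $I$ of length $2^J$ with dummy rounds, which take no time and have no eligible sets. The epoch calls $\mathrm{Run}_J(I,\emptyset)$ and computes its final estimates from the returned set.

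When $I$ and $A$ are understood, write $F=F_{I,A}$ and define
$$\Phi_a(g)_v=\int_{a+1}^{a+2}\hat g_v\big(F(g,u)\big)\,du.$$
Thus $\Phi_a$ uses the table $g$ to select data, and re-estimates the table from those data. The set $F(g,u)$ shrinks as $u$ increases and grows with $A$, by induction along the scan. In particular it changes at most $T$ times as $u$ varies, so the integral is a finite sum.

```
procedure Run_j(I, A)
  if j = 0, so that I = {t}, then
      Play Round(X_t, A) using the level-0 replica
      return A ∪ {t} if the round fired, and A otherwise
  Split I into consecutive halves I₁, I₂
  A₁ ← Run_{j−1}(I₁, A)
  A₂ ← Erase_j(I₁, A, A₁)
  return Run_{j−1}(I₂, A₂)

procedure Erase_j(I, A, A₁)           ▷ scans skip rounds outside A₁
  g ← ĝ(A₁);  a ← a_{j−1}
  repeat L times:  g ← Φ_a(g);  a ← a + 3
  Draw u uniformly from [a+1, a+2]
  return F(g, u)
```
Figure 2: Maintaining the data set. Each of the $L+1$ estimation steps of $\mathrm{Erase}_j$ uses a different level-$j$ replica. All calls at level $j$ share these replicas.

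### 5.2 Proof of Theorem 4

Everything fixed in the theorem remains fixed here, so the eligible sets and the vectors $z_t$ are deterministic.

We analyze an idealized procedure in which the data of round $t$ are always $z_t$ and the replicas of $\beta\cdot z_t+\xi_t$. A fired round whose certified sets are cuts does choose $z_t$. So the real and idealized procedures coincide whenever the latter succeeds.

Fix $I$ and $A$, and put $F^*(a)=F(g^*,a)$. Write $\|g-g'\|_a\le\epsilon$ if
$$|g_v-g'_v|\le\epsilon\,w_v(F^*(a))$$
for each of the at most $k^2T$ differences in the pools of $I$. Call $g$ *$a$-accurate* if $\|g-g^*\|_a\le1$.

**Lemma 3.** *Let $a>0$, let $g,g'$ be $a$-accurate, and let $\|g-g'\|_a\le\epsilon$ with $0<\epsilon\le1$. For $u\ge a+1$,*
$$F^*(u+1)\subseteq F(g,u)\subseteq F^*(u-1),\tag{5}$$
$$F(g,u+\epsilon)\subseteq F(g',u)\subseteq F(g,u-\epsilon).\tag{6}$$

*Proof.* We prove a general comparison. Suppose $0<\lambda<x$, and tables $f,f'$ satisfy $|f_v-f'_v|\le\lambda w_v(E)$ for all $v$. We claim that if either $F(f,x)$ or $F(f',x-\lambda)$ is contained in $E$, then
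$$F(f,x)\subseteq F(f',x-\lambda).$$

Inductively, let $A_t\subseteq A'_t$ be the sets built by the two scans before round $t$. Under either hypothesis $A_t\subseteq E$. So $f_v\ge x\,w_v(A_t)$ implies
$$f'_v\ge(x-\lambda)w_v(A_t)\ge(x-\lambda)w_v(A'_t).$$
Hence the second scan adds $t$ whenever the first does, which proves the claim.

Take $E=F^*(a)$. It contains $F^*(u\pm1)$, so the comparison with $\lambda=1$ gives (5). By (5) for $g'$ it also contains $F(g',u)$, so the comparison with $\lambda=\epsilon$ gives (6). $\square$

**Lemma 4 (Contraction).** *Let $g,g'$ be as in Lemma 3, and independent of the replica used by $\Phi_a$. Except with probability $3k^2T\eta$, both $\Phi_a(g)$ and $\Phi_a(g')$ are $(a+3)$-accurate, and*
$$\|\Phi_a(g)-\Phi_a(g')\|_{a+3}\le\epsilon/2.$$

*Proof.* Fix $v$. We may assume that $w_v(F^*(a+3))$ is finite. Let $\alpha^0=\alpha_v(F^*(a+3))$.

For a set $E$ of rounds, let $\Pi(E)$ be the orthogonal projection onto
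$$\Big\{\alpha:\ \alpha\text{ is supported on }E\text{ and }\sum_s\alpha_sz_s=0\Big\}.$$
These projections increase with $E$ in the semidefinite order. For $E\supseteq F^*(a+3)$, the least-norm representation of $v$ is
$$\alpha_v(E)=(\mathrm{Id}-\Pi(E))\alpha^0.$$

By (5), this applies to $E=F(g,u)$ for all $u\in[a+1,a+2]$. Therefore
$$\Phi_a(g)_v-g^*_v=\tilde\xi\cdot(\mathrm{Id}-\bar\Pi)\alpha^0,\qquad\text{where }\ \bar\Pi=\int_{a+1}^{a+2}\Pi(F(g,u))\,du.$$
The same identity holds for $g'$ with an operator $\bar\Pi'$. Both operators lie between $0$ and $\mathrm{Id}$.

By (6), $\bar\Pi'$ lies between the two integrals obtained from $\bar\Pi$ by shifting the range of integration by $\pm\epsilon$. Each shift adds one interval of length $\epsilon$ and removes another. Hence
$$-\epsilon\,\mathrm{Id}\preceq\bar\Pi'-\bar\Pi\preceq\epsilon\,\mathrm{Id}.$$

The two estimation errors and their difference thus have coefficient vectors of norm at most $\|\alpha^0\|$, $\|\alpha^0\|$ and $\epsilon\|\alpha^0\|$. Apply (2) to each, and take a union bound over $v$. $\square$

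By the *randomness of level $j$* we mean the noise of its replicas together with its draws of $u$. Different levels are independent.

**Lemma 5 (Erasure).** *For fixed $I$ and $A$, there is a random set $A^\circ$, determined by the randomness of level $j$ alone, with the following property. For every fixed $A_1\supseteq F^*(a_{j-1})$, except with probability*
$$q=(3L+1)k^2T\eta+2T2^{-L},$$
*the call $\mathrm{Erase}_j(I,A,A_1)$ returns $A^\circ$, and $A^\circ\supseteq F^*(a_j)$.*

*Proof.* Let $A^\circ$ be the output of the same procedure when it starts from $g^*$ and skips no rounds. This does not involve $A_1$.

By (2), the actual starting table $\hat g(A_1)$ is $a_{j-1}$-accurate except with probability $k^2T\eta$. The two starting tables are then at distance at most 1.

Apply Lemma 4 a total of $L$ times, each time conditioning on the replicas already used. While the tables remain accurate, (5) shows that every unrestricted scan stays inside $F^*(a_{j-1})\subseteq A_1$. So skipping rounds has no effect. For $a=a_{j-1}+3L$, the final tables $g,g'$ are $a$-accurate and satisfy $\|g-g'\|_a\le2^{-L}$.

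The function $F(g,\cdot)$ has at most $T$ jumps. Except with probability $2T2^{-L}$, none of them lies within $2^{-L}$ of $u$. In that case (6) gives $F(g',u)=F(g,u)$. By (5), this set contains $F^*(a+3)=F^*(a_j)$. $\square$

Say that $\mathrm{Run}_j(I,A)$ *succeeds* if the estimates in each of its rounds are accurate on that round's pool, and its output contains $F_{I,A}(g^*,a_j)$. For fixed $A$, the call depends only on levels $0,\dots,j$. Let $q_j$ be its largest failure probability over fixed $I$ and $A$.

By (2) we have $q_0\le k^2\eta$, because accurate estimates certify every set that passes $(g^*,3,A)$. For $j\ge1$, let $A^\circ$ be the set given by Lemma 5 for $(I_1,A)$. Consider three events.

1. The call $\mathrm{Run}_{j-1}(I_1,A)$ fails. This has probability at most $q_{j-1}$.
2. That call succeeds, but the conclusion of Lemma 5 fails. Conditioning on the levels below $j$ fixes $A_1$, so this has probability at most $q$.
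3. The hypothetical call $\mathrm{Run}_{j-1}(I_2,A^\circ)$ fails. Conditioning on level $j$ fixes $A^\circ$ and leaves the law of the lower levels unchanged. So this has probability at most $q_{j-1}$.

If none of these occurs, the actual second call is the hypothetical one, and all estimates are accurate. By monotonicity, the output contains
$$F_{I_2,A^\circ}(g^*,a_{j-1})\supseteq F_{I,A}(g^*,a_j).$$
Thus $q_j\le2q_{j-1}+q$, and
$$q_J\le2T(q_0+q)\le(42\ell+4)2^{-8\ell}+2^{-5\ell}\le2^{-4\ell}.$$

Finally, the replica reserved for the final estimates is independent of the idealized output. The last claim of the theorem follows from (2). $\square$

### 5.3 Proof of Theorem 3

We run the recursion (1) on a clock that advances faster when the algorithm spends more. Put
$$m_t=\max(1,\lceil b_t/b\rceil),\qquad s_1=0,\qquad s_{t+1}=s_t+m_t.$$
Then $s_{n+1}\le2n$, and $s_{t+1}$ is determined by the history before round $t$.

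The *level sets* of a distribution $\pi$ are the nonempty sets $\{i:\pi_i\ge\lambda\}$ with $\lambda>0$. Every $\pi$ is a mixture of the uniform distributions on its level sets. Call round $t$ *regular on $X$* if $r_t(X)\le b_t$ and every level set of $\pi_t(X)$ is $V_{s_t}$-clear. Such a round satisfies $\rho_{n,b}(X)\le r_t(X)\le b_t$.

In a regular round, every level set containing $i$ contains $S_i$ and costs at least $c(S_i)$. These sets therefore have total mixture weight at most $\min(1,m_tb/c(S_i))$, and
$$\pi_{t,i}(X)\le m_t\,\omega_i(X,V_{s_t}).\tag{7}$$

Let $\mathcal E_t$ be the event that all rounds before $t$ were regular on the pools that arrived. We claim that for every $t\le n$ and $X\in\mathcal X$,
$$\mathbb P[\mathcal E_t\text{ holds and round }t\text{ is not regular on }X]\le120k^2\sqrt\delta+\delta\le\frac1{2T^2}.\tag{8}$$
This suffices. Averaging (8) over $X_t$ gives $\mathbb P[\mathcal E_n^c]\le1/(2T)$. A second union bound, with $X$ fixed, then proves the theorem.

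To prove (8), note first that $r_t(X)>b_t$ has probability at most $\delta$. If some level set is not clear, there is a difference $v=x_i-x_j$ with
$$\pi_{t,i}(X)>\pi_{t,j}(X)\qquad\text{and}\qquad\beta\cdot v<\|v\|_{V_{s_t}^{-1}}.$$

Fix the pair $i,j$. Let $s\le2n$ be the largest index with $\beta\cdot v<\|v\|_{V_s^{-1}}$, ignoring the pair if there is none. Define the set of histories
$$G=\mathcal E_t\cap\{s_t\le s\}\cap\{\pi_{t,i}(X)>\pi_{t,j}(X)\}.$$
It remains to show that $\mathbb P_\beta[G]\le120\sqrt\delta$.

Let $h=V_s^{-1}v/\|v\|_{V_s^{-1}}$ and $\beta'=\beta-h$. Then $h^\top V_sh=1$ and $\beta'\cdot v<0$. Fairness under $\beta'$, applied to the sequences $X_1,\dots,X_{t-1},X$, gives
$$\mathbb P_{\beta'}[G]\le\delta.$$

Let $u_\tau$ be the inner product of $h$ with the vector chosen in round $\tau$. Since $V_s\succeq\Lambda\Sigma$, we have $u_\tau^2\le1$. Put
$$Q=\sum_{\tau<t}u_\tau^2,\qquad Z_\tau=u_\tau^2\,\mathbf 1[\tau\text{ is regular on }X_\tau\text{ and }s_{\tau+1}\le s].$$
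On $G$ we have $Q=\sum_{\tau<t}Z_\tau$. By (7) and the monotonicity of $M$,
$$\mathbb E_\beta[Z_\tau\mid\text{history before }\tau]\le\mathbf 1[s_{\tau+1}\le s]\;h^\top(V_{s_{\tau+1}}-V_{s_\tau})h.$$
These conditional means sum to at most $h^\top V_sh=1$. Since $e^{3z}\le1+(e^3-1)z$ on $[0,1]$, the usual exponential supermartingale gives
$$\mathbb E_\beta[e^{3Q}\mathbf 1_G]\le\exp(e^3-1).$$

The likelihood ratio of the history is $\mathcal L=d\mathbb P_\beta/d\mathbb P_{\beta'}=e^{N+Q/2}$, where $N=\sum_{\tau<t}u_\tau\xi_\tau$. Also $\mathbb E_\beta e^{2N-2Q}=1$. Two applications of Cauchy–Schwarz give
$$\mathbb P_\beta[G]^2\le\mathbb P_{\beta'}[G]\;\mathbb E_\beta[\mathcal L\mathbf 1_G]\le\delta\sqrt{\mathbb E_\beta[e^{2N-2Q}]\;\mathbb E_\beta[e^{3Q}\mathbf 1_G]}\le\delta\,e^{(e^3-1)/2}\le120^2\delta.$$
This proves (8). $\square$

### 5.4 Proof of Lemma 1

We use the following matrix Chernoff bound.

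**Theorem 6 (From [18]).** *Let $Y_t$ be independent random $d\times d$ matrices with $0\preceq Y_t\preceq\mathrm{Id}$ and $\sum_t\mathbb EY_t\succeq\mu\,\mathrm{Id}$. Then $\sum_tY_t\succeq\frac\mu2\mathrm{Id}$ except with probability $de^{-\mu/8}$.*

Divide the epoch into an initial block of $Kn$ rounds, followed by blocks $s=0,\dots,2n-1$ of $K$ rounds each. Call a round of block $s$ *good* if some $V_s$-clear set $S$ satisfies
$$|S|\le H,\qquad|S\cap P|=1,\qquad2Uc(S)\le b.$$
In the initial block, allow only $S=[k]$. Let $Y_t=z_tz_t^\top$ for good rounds, and $Y_t=0$ otherwise. Each $Y_t$ depends only on the pool and coins of its own round, so these matrices are independent.

Fix a pool in block $s$ and an individual $i$. With probability at least $1/\ell$ we have $|S_i|\le H\le2|S_i|$. Given such an $H$, the probability that $P\cap S_i=\{i\}$ is at least $1/(2e|S_i|)$, and then $z_t=x_i$. The condition on $U$ holds with probability at least $\frac12\min(1,b/c(S_i))$. Hence
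$$\mathbb EY_t\succeq\frac{M(V_s)}{11\ell}.$$
In the initial block, the same calculation gives $\mathbb EY_t\succeq\min(1,b)\Sigma/(11\ell)$.

For $0\le s\le2n$, let $W_s$ be the sum of the $Y_t$ over the initial block and blocks $0,\dots,s-1$. Since $\min(n,nb)\ge\Lambda$, the recursion (1) gives
$$\mathbb EW_s\succeq\frac K{11\ell}V_s\succeq2\kappa^2V_s.$$
Also $Y_t\preceq V_0\preceq V_s$. Apply Theorem 6 after conjugating by $V_s^{-1/2}$. It follows that $W_s\succeq\kappa^2V_s$ for all $s$, except with probability
$$(2n+1)\,d\,e^{-\kappa^2/4}\le3T^2e^{-144\ell}\le\delta/2.$$
Here we used $d\le\Lambda\le n\le T$.

Suppose these matrix inequalities hold, and that (3) holds throughout the epoch. We show by induction on blocks that every good round belongs to the oracle set.

The set witnessing that a round is good is eligible, because $p(S)\le2c(S)$. In the initial block this set is $[k]$, which always passes. In block $s$, the set $A'$ built so far has design matrix at least $W_s\succeq\kappa^2V_s$. So for each difference $v$ across the witnessing set,
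$$a_Jw_v(A')\le\frac{a_J\gamma}{\kappa}\|v\|_{V_s^{-1}}=\|v\|_{V_s^{-1}}\le g_v^*.$$
The set therefore passes, and the round is added. The design matrix of the oracle set is thus at least $W_{2n}\succeq\kappa^2V_{2n}$. $\square$
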